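\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Enabling Truth Learning by Majority Vote on Every Network\\ with Large Degrees and Small Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on an undirected network guess a binary ground truth one after another. Each has an independent private signal that is correct with probability $q>1/2$, and announces the majority of this signal and the announcements of her earlier neighbors. We show that for every $\eps>0$ there is $C=C(q,\eps)$ such that, for all $\omega\ge2$, every graph with clique number at most $\omega$ and minimum degree at least $\omega^C$ has a decision ordering under which the expected fraction of correct agents is at least $1-\eps$. The graph need not be regular, expanding or connected. The condition is sharp in terms of these two parameters: a lower bound $\delta$ on the degrees and an upper bound $\omega$ on the clique number guarantee asymptotic truth learning if and only if $\log\delta/\log\omega\to\infty$. In particular, majority voters can be ordered to learn on all triangle-free graphs of growing minimum degree. They can be ordered to learn on the {\ER} graph $G(n,p)$ exactly when $np\to\infty$ and $1-p=n^{-o(1)}$, the range previously obtained for Bayesian agents. The proof couples many runs of the process so that most agents are wrong in at most one run, a property that survives any number of suitably scheduled majority steps.
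\end{abstract}

\section{Introduction}

A person who must choose between two options often looks at what her friends have chosen, adds her own impression, and goes with the larger side. This rule needs no knowledge of the network and almost no computation. It also has an evident flaw. Ten friends who copied one source count as ten votes, and a well informed friend counts no more than one who guessed. Even fully rational agents can herd on a wrong answer~\cite{Banerjee,BHW}, so one may expect a population of vote counters to do well only on specially designed networks.

Lu, Chong, Lu and Gao~\cite{LCLG} asked when the order of decisions on a given network can be chosen so that almost everybody is correct. They call this \emph{network-wide asymptotic truth learning}. For Bayesian agents they gave a general sufficient condition. A few independent agents act first, one common neighbor aggregates their actions, and the result spreads through the graph. The last step costs nothing, because a Bayesian agent is at least as accurate as anybody she observes.

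Majority voters have no such guarantee. The only positive theorem for them in~\cite{LCLG} concerns the butterfly network, where the ancestors of each agent form a binary tree. Yet the simulations in that paper show majority voters doing well on several quite different networks, and its authors leave open the problem of identifying the graphs on which this rule can learn.

We prove a sufficient condition that applies to arbitrary graphs and involves only the degrees and the clique number. We also show that no weaker asymptotic relation between the minimum degree and the clique number suffices.

\subsection{Our Contribution}

Throughout, the graph is undirected, the signals are binary with a fixed accuracy $q\in(1/2,1)$, and all agents use the majority rule. The ordering is chosen from the graph before any signal is drawn.

\smallskip\noindent\textbf{(i) Degrees polynomial in the clique number are not enough.}
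For every fixed $C$ and all $\omega\ge2$ there are graphs with clique number at most $\omega$ and minimum degree at least $\omega^C$ on which every ordering has error at least a positive constant depending only on $C$ and $q$ (Theorem~\ref{thm:negative}).

\smallskip\noindent\textbf{(ii) A sufficient condition for all graphs.}
Our main result is the converse (Theorem~\ref{thm:main}). For each $\eps>0$ there is an exponent $C(q,\eps)$ such that clique number at most $\omega$ and minimum degree at least $\omega^C$ guarantee an ordering with error at most $\eps$. If a fraction $\beta$ of the agents have smaller degree, the bound grows by $5\beta$. There is no upper bound on the degrees, and the required degree does not depend on the size of the network. For triangle-free graphs it is a constant depending only on $q$ and $\eps$.

\smallskip\noindent\textbf{(iii) Sharp thresholds.}
Together, (i) and (ii) show that minimum degree $\delta$ and clique number at most $\omega$ force asymptotic truth learning exactly when $\log\delta/\log\omega\to\infty$. Within a class of graphs closed under induced subgraphs, growing minimum degree forces learning exactly when the class omits some clique. On $G(n,p)$, majority voters can learn exactly when $np\to\infty$ and $1-p=n^{-o(1)}$. This is the range that~\cite{LCLG} gives for Bayesian agents.

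\smallskip\noindent\textbf{(iv) A substitute for Bayesian monotonicity.}
We run the process $m$ times with correlated signals and call an agent \emph{reliable} if she is wrong in at most one run. An agent who observes only reliable agents, either two or at least four of them, can be made reliable too. Thus the error bound $1/m$ does not deteriorate with depth. To create reliable agents we must let some poorly informed agents act, and their votes also reach their other neighbors. The combinatorial part of the proof shows that, under the hypothesis of (ii), this damage can always be made small compared with the progress it buys.

\subsection{Related Work}

Most theory on sequential learning in networks assumes Bayesian agents. Smith~\cite{Smith} and Sgroi~\cite{Sgroi} introduced the use of \emph{guinea pigs}, who act on their own signals for the benefit of later agents. Acemoglu et al.~\cite{ADLO} studied random observation structures, and Sugano~\cite{Sugano} recently constructed deterministic networks on which all late Bayesian agents learn from bounded signals. Learning under a random ordering is treated in~\cite{Bahar,ASS,GXG}. These results rely on the agents' ability to weigh their observations.

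For the majority rule, \'Uradn\'ik, Wang and Gao~\cite{UWG} proved that optimizing the ordering of a directed network is NP-hard. Chierichetti, Kleinberg and Panconesi~\cite{CKP} studied the scheduling of a closely related threshold rule. They showed that on any graph one can obtain a constant expected fraction of decisions for a chosen option, whereas our goal is a fraction tending to one. In repeated majority dynamics~\cite{FILW,MNT} agents may revise their opinions; here each decision is final. We know of no earlier condition on arbitrary graphs that guarantees truth learning by one-shot majority voters.

Several ingredients of our proof have earlier sources. Seeding the process with aggregators and then scheduling agents who have two informed neighbors is the heuristic tested in~\cite{LCLG}. It is a form of bootstrap percolation (see~\cite{CFKR}). Our coupling adapts the standard random partition proof that an intersecting family has $(1/m)$-biased measure at most $1/m$ (cf.~\cite{AK}). The subdivided graphs in Section~\ref{sec:move} are in the spirit of K\"uhn and Osthus~\cite{KO}. We use theorems of Gir\~ao and Hunter~\cite{GH} and of Kwan, Letzter, Sudakov and Tran~\cite{KLST}, both stated in Appendix~\ref{app:B}.

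\section{Models and Problem Definition}

We use the majority rule model of~\cite{LCLG}. The agents are the $n$ vertices of a finite simple graph $G=(V,E)$. The ground truth $\theta\in\{0,1\}$ is uniform. Given $\theta$, the private signals are independent, and each equals $\theta$ with probability $q\in(1/2,1)$. We write $\bar q=1-q$. A signal or action is \emph{right} if it equals $\theta$, and \emph{wrong} otherwise.

The agents act in an order $\sigma$. The \emph{votes} seen by $v$ are her own signal and the actions of her earlier neighbors, and her action $a_v$ is their majority. In a tie she tosses a private coin. With probability $\rho$ she follows her signal, and otherwise she follows the majority of her earlier neighbors. All our results hold for every $\rho\in[0,1]$, with constants and orderings that do not depend on $\rho$. The rule of~\cite{UWG} is $\rho=1$, and a fair tie-break is $\rho=1/2$. Once the coin is fixed, $a_v$ is a strict weighted majority in which each earlier neighbor has weight $1$ and the signal has weight $3/2$ or $1/2$.

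The learning rate under $\sigma$ and the optimal learning rate are
\[
L_\sigma(G)=\frac1n\sum_{v\in V}\PP(a_v=\theta),\qquad L^*(G)=\max_\sigma L_\sigma(G).
\]
A sequence of graphs achieves \emph{asymptotic truth learning} if $L^*\to1$. For random graphs we require that the expectation of $L^*$ tend to $1$.

\section{Challenges of Truth Learning under Majority Rule}\label{sec:challenges}

The Bayesian argument of~\cite{LCLG} meets two difficulties under the majority rule.

\begin{itemize}
\item \textbf{Error bounds can deteriorate.} Suppose an agent sees five neighbors. With probability $5\eta/4$ a uniformly random four of them are wrong, and otherwise none is. Each neighbor has error $\eta$, but the agent has error $5\eta/4$. A bound on individual error probabilities can therefore lose a constant factor at each step.
\item \textbf{Guinea pigs cannot be ignored.} A poorly informed agent who acts early has a full vote with each of her later neighbors. Moreover, one aggregator need not suffice, since a single informed neighbor cannot outvote a private signal.
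\end{itemize}

There is also a real obstruction. The next argument is the one that~\cite{LCLG} applies to nearly complete random graphs.

\begin{proposition}\label{prop:alpha}
If $G$ has independence number $\alpha$, then $L^*(G)\le1-\bar q^{\,2\alpha}$.
\end{proposition}

\begin{proof}
Fix an ordering. The agents with at most one earlier neighbor induce a forest, so there are at most $2\alpha$ of them. If all their signals are wrong, then by induction every agent sees a strict majority of wrong votes.
\end{proof}

Ramsey graphs now show that large degrees and moderately small cliques do not suffice. The proof is in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:negative}
For every positive integer $C$ there is $\eta=\eta(C,q)>0$ with the following property. For every integer $\omega\ge2$ there are arbitrarily large graphs $G$ with clique number at most $\omega$, minimum degree at least $\omega^C$, and $L^*(G)\le1-\eta$.
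\end{theorem}

\section{Enabling Truth Learning under Majority Rule}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $q\in(1/2,1)$ and $\eps>0$ there is a positive integer $C=C(q,\eps)$ such that the following holds. Let $\omega\ge2$ be an integer and let $G$ be a graph with clique number at most $\omega$. If $\beta$ is the fraction of agents whose degree is less than $\omega^C$, then
\[
L^*(G)\ge1-\eps-5\beta .
\]
\end{theorem}

Given the coins, actions are monotone in the signals. The same ordering therefore works if the agents have different accuracies, all at least $q$.

The proof has three parts. Section~\ref{sec:coupling} shows how to obtain and propagate reliable actions. Section~\ref{sec:ordering} builds the ordering greedily, assuming that a suitable next move is always available. Section~\ref{sec:move} finds that move.

\subsection{Reliable Agents}\label{sec:coupling}

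Fix an ordering and an integer $m\ge3$. We construct $m$ \emph{runs} of the process on one probability space. All runs share $\theta$ and the tie coins, which are drawn first. Signals are then drawn in the order in which the agents act, for one agent or a group of consecutive agents at a time. The runs may be correlated in any way, subject to one requirement: given everything drawn earlier, the new signals of any single run are independent and each is wrong with probability $\bar q$. Each run then has the law of the original process.

An agent is \emph{reliable} if, with probability one, she is wrong in at most one run. Summing over the runs gives
\begin{equation}\label{eq:reliable}
\PP(a_v\ne\theta)\le 1/m\qquad\text{for every reliable } v .
\end{equation}
To \emph{separate} two runs at $v$ means to draw her signals so that they are not wrong in both runs. This is possible because $\bar q<1/2$.

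\begin{lemma}\label{lem:two}
If no vote seen by $v$ is wrong in both run $i$ and run $j$, then $v$ is not wrong in both runs.
\end{lemma}

\begin{proof}
The two runs use the same weighted majority. Two disjoint sets of votes cannot both carry more than half of the total weight.
\end{proof}

\medskip\noindent\textbf{Propagate reliability.}

\begin{lemma}\label{lem:follow}
Suppose $v$ has $k$ earlier neighbors, all reliable, and $k\notin\{0,1,3\}$. Then her signals can be drawn so that she is reliable.
\end{lemma}

\begin{proof}
She can be wrong only in a run in which at least $\lfloor k/2\rfloor$ of her earlier neighbors are wrong. Since $3\lfloor k/2\rfloor>k$, there are at most two such runs. They are known before her signals are drawn. If there are two, separate them and apply Lemma~\ref{lem:two}.
\end{proof}

\medskip\noindent\textbf{Obtain reliability.}
A \emph{panel} is an independent set of $K$ agents who act consecutively and all of whose earlier neighbors are reliable. Panel members take the place of guinea pigs, although they may be influenced by earlier actions. We never count them as reliable.

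\begin{lemma}\label{lem:panel}
There is $K=K(q,m)>60$ such that the signals of any panel $J$ can be drawn together with a random set $P$ of at most two runs so that:
\begin{enumerate}
\item[(a)] no member of $J$ is wrong in two runs of $P$;
\item[(b)] in each run outside $P$, fewer than $K/2-2$ members of $J$ are wrong.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on everything drawn before $J$. Say that a member is \emph{settled in run $i$} if she would be wrong in that run even with a right signal. By Lemma~\ref{lem:two}, she is then right in every other run, whatever her signals. Call the remaining members \emph{free}. A free member can be wrong only in a run in which her signal is wrong.

Let $f$ be the number of free members and $r_i$ the number settled in run $i$, so that $\sum_i r_i=K-f$. Number the runs so that $r_1\ge r_2\ge\dots\ge r_m$. Let $X_i$ be the number of free members with a wrong signal in run $i$. At most $r_i+X_i$ members are wrong in that run.

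Suppose first that $f\le K/5$. For $i\ge3$,
\[
r_i+X_i\le\frac{K-f}{3}+f\le\frac{7K}{15}<\frac K2-2 .
\]
Take $P=\{1,2\}$ and separate these two runs at every member.

Now suppose that $f>K/5$, and let $X\sim\mathrm{Bin}(f,\bar q)$. If $K$ is large enough, then
\begin{equation}\label{eq:tails}
m\,\PP(X\ge x)\le\PP(X\le f-x)\qquad\text{for all integers }x\ge f/2-2 .
\end{equation}
Indeed, fix $g>0$ with $(q/\bar q)^{2g}\ge m$. For $x\ge f/2+g$, the inequality follows term by term from $\PP(X=f-y)=(q/\bar q)^{2y-f}\,\PP(X=y)$. For $f/2-2\le x<f/2+g$, its left side tends to $0$ and its right side to $1$ as $f\to\infty$.

Draw $\xi$ uniformly from $(0,1)$ and, independently, a uniform bijection $\pi:\{2,\dots,m\}\to\{0,\dots,m-2\}$. Set
\[
X_1=\min\{y:\PP(X\le y)\ge\xi\},\qquad
X_i=\max\Big\{x:\PP(X\ge x)\ge\frac{\pi(i)+\xi}{m-1}\Big\}\quad(i\ge2).
\]
Each $X_i$ has the law of $X$. List the free members in an independent uniformly random order. Give wrong signals to the first $X_1$ of them in run $1$, and to the last $X_i$ of them in run $i\ge2$. Draw the signals of the settled members independently. Each run now has the required law.

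If $i\ge2$ and $X_i=x\ge f/2-2$, then \eqref{eq:tails} gives
\[
\pi(i)+\xi\le\PP(X\le f-x)\le1 .
\]
Hence $\pi(i)=0$ and $X_1+X_i\le f$. So there is at most one such $i$, and no free member has a wrong signal in both run $1$ and run $i$. Let $P$ consist of run $1$ and this run, if it exists. Then (a) holds. Every run $j\notin P$ has $r_j\le(K-f)/2$ and $X_j<f/2-2$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:block}
Let a panel $J$ be followed immediately by agents $y_1,\dots,y_s$. Suppose each $y_i$ has at most three neighbors who act before $J$, all reliable. Suppose also that each $y_i$ either
\begin{enumerate}
\item[(i)] is adjacent to all of $J$, or
\item[(ii)] has at least five more neighbors in $\{y_1,\dots,y_{i-1}\}$ than in $J$.
\end{enumerate}
Then the signals can be drawn so that $y_1,\dots,y_s$ are all reliable.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:panel}. We show by induction that every $y_i$ is right in each run outside $P$. Besides $J$ and $y_1,\dots,y_{i-1}$, she sees at most four votes. In case (i) she sees more than $K/2+2$ right votes and fewer than $K/2+2$ wrong ones. In case (ii) her neighbors among $y_1,\dots,y_{i-1}$ outnumber all her other votes.

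If $|P|=2$, separate the two runs of $P$ at every $y_i$. By (a), Lemma~\ref{lem:two} and induction, no $y_i$ is wrong in both.
\end{proof}

\subsection{The Decision Ordering}\label{sec:ordering}

Put $m=\max\{3,\lceil2/\eps\rceil\}$ and $\Lambda=\lceil80/\eps\rceil$, and let $K$ be as in Lemma~\ref{lem:panel}. Let $d=\omega^C$, where $C\ge4$ will be fixed in Section~\ref{sec:move}.

Every agent of degree at least $d$ marks $d$ of her edges. The \emph{weight} $\mu(v)$ is the number of edges at $v$ that are marked by at least one endpoint. The weight of a set is the sum of its members' weights, so $\mu(V)\le2dn$. These weights make it costly to lose an agent on whom many others depend.

We build the ordering from the front. At any time each agent is \emph{reliable}, \emph{discarded} or \emph{waiting}. Reliable agents have acted. Discarded agents are either panel members who have acted, or agents postponed to the end of the ordering. We maintain the following invariant: \emph{every neighbor of a waiting agent who has already acted is reliable.} At the start, agents of degree less than $d$ are discarded and all others are waiting. Thus every waiting agent has weight at least $d$.

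Let $H$ be the graph induced by the waiting agents. For a set $S$ of waiting agents, let $N[S]$ consist of $S$ and its neighbors in $H$. Put
\[
c(S)=\mu(N[S]),\qquad c(v)=c(\{v\}).
\]
A \emph{move} appends some waiting agents to the ordering. These consist of one or more panels, with union $J$, and a nonempty set $Q$ of agents who are reliable by Lemmas~\ref{lem:follow} and~\ref{lem:block}. The move then discards $N[J]\setminus Q$, which preserves the invariant. It is \emph{efficient} if
\[
\mu(N[J]\setminus Q)\le c(Q)/\Lambda ,
\]
where both sides are computed before the move.

While some agent is waiting, apply the first of these rules that is applicable.
\begin{enumerate}
\item If a waiting agent has at least four reliable neighbors, let her act. She is reliable by Lemma~\ref{lem:follow}.
\item If a waiting agent $v$ has fewer than $\mu(v)/4$ marked edges to waiting agents, discard her.
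\item Make an efficient move.
\end{enumerate}
When neither of the first two rules applies, every waiting agent $v$ has at most three reliable neighbors, and
\begin{equation}\label{eq:light}
\deg_H(v)\ge d/4,\qquad c(v)\ge d\,\mu(v)/4 .
\end{equation}

\begin{proposition}\label{prop:move}
If $C$ is large enough in terms of $q$ and $\eps$, then an efficient move exists whenever some agent is waiting and Rules 1 and 2 do not apply.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:move}, the procedure ends with no waiting agents. Append the postponed agents in any order. Let $D_0$, $D_1$ and $D_2$ be the sets discarded at the start, by moves, and by Rule 2, respectively. We have $|D_0|=\beta n$ and $\mu(D_0)\le\beta dn$.

Whenever an agent belongs to $N[Q]$ in a move, she either stops waiting or gains a reliable neighbor. By Rule 1, this happens in at most four moves. Efficiency therefore gives
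\[
\mu(D_1)\le4\mu(V)/\Lambda\le8dn/\Lambda .
\]

Consider the moment when Rule 2 discards $v$. Fewer than $\mu(v)/4$ of her marked edges lead to waiting agents, and at most $3\le\mu(v)/4$ lead to reliable agents. So at least $\mu(v)/2$ lead to agents discarded earlier. A marked edge inside $D_2$ led to a waiting agent when its first endpoint was discarded, so there are at most $\mu(D_2)/4$ such edges. Hence
\[
\mu(D_2)/2\le\mu(D_0)+\mu(D_1)+\mu(D_2)/4 ,
\]
that is, $\mu(D_2)\le4\mu(D_0)+4\mu(D_1)$.

All agents in $D_1\cup D_2$ have weight at least $d$. The total number of discarded agents is thus at most
\[
\beta n+\frac{5\mu(D_1)+4\mu(D_0)}{d}\le5\beta n+\frac{40n}{\Lambda}\le\Big(5\beta+\frac\eps2\Big)n .
\]
By \eqref{eq:reliable}, every other agent is wrong with probability at most $\eps/2$.
\end{proof}

\subsection{Finding an Efficient Move}\label{sec:move}

We now prove Proposition~\ref{prop:move}. All neighborhoods are taken in $H$. We use the constants
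\[
\lambda=\Lambda K,\quad t=(\Lambda+1)K(2K+5),\quad \gamma=2t\Lambda\lambda,\quad b=20(\gamma+1)K,\quad M=2b^2,
\]
which depend only on $q$ and $\eps$. The \emph{level} of a waiting agent $v$ is $\lfloor\log_\lambda c(v)\rfloor$. There are three kinds of move.

\medskip\noindent\textbf{A star with cheap leaves.}
Suppose some agent $v$ has an independent set $J$ of $K$ neighbors, each at least two levels below her. Let $J$ act and then $v$. She is reliable by Lemma~\ref{lem:block}. The move is efficient because $c(J)\le Kc(v)/\lambda=c(v)/\Lambda$.

\medskip\noindent\textbf{An induced biclique.}
Suppose $H$ contains an induced $K_{t,t}$ with sides $A$ and $B$. Choose a uniformly random $K$-subset $J$ of $A$. Let $J$ act, then $B$, then $A\setminus J$, and then all other waiting agents with at least $2K+5$ neighbors in $A$. The members of $B$ satisfy condition (i) of Lemma~\ref{lem:block}, and those after them satisfy (ii). So the set $Q$ of agents who follow $J$ is reliable.

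An agent is discarded only if she lies in $J$, or has a neighbor in $J$ and fewer than $2K+5$ neighbors in $A$. For each agent of $N[A]$ this has probability at most $(2K+5)K/t=1/(\Lambda+1)$. Fix $J$ so that the discarded set $D$ has weight at most $c(A)/(\Lambda+1)$. Since $N[A]\subseteq N[Q]\cup D$, we get $c(Q)\ge c(A)-\mu(D)\ge\Lambda\mu(D)$. The move is efficient.

\medskip\noindent\textbf{A smallest frame.}
From now on assume that neither of these moves is available. Put $R=\omega^{2t}$. By the Erd\H{o}s--Szekeres bound $\binom{\omega+t-1}{t-1}\le R$, any $R$ agents include $t$ pairwise nonadjacent ones. This gives two properties.
\begin{enumerate}
\item[(P1)] An agent has fewer than $R$ neighbors that are at least two levels below her. Any independent set contains fewer than $K$ of them.
\item[(P2)] Any $t$ pairwise nonadjacent agents have fewer than $R$ common neighbors. In particular, $H$ has no subgraph $K_{R,R}$.
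\end{enumerate}

A \emph{frame} is a pair $(W,Z)$ of disjoint nonempty independent sets of $H$ such that $|Z|=M|W|$, all members of $Z$ have the same level, and each member of $Z$ has exactly two neighbors in $W$. We will spend a few members of $Z$ on panels for agents in $W$, and these agents will then make many members of $Z$ reliable. This is efficient if the neighborhoods of the members of $Z$ do not overlap too much. The next two lemmas, proved in Appendix~\ref{app:B}, show that frames exist and that a smallest frame has little overlap. The integers $C_1$ and $C_2$ depend only on $q$ and $\eps$, and not on $C$.

\begin{lemma}\label{lem:frame}
There is $C_1\ge1$ such that every induced subgraph of $H$ with average degree at least $d_1=\omega^{C_1}$ contains a frame.
\end{lemma}

\begin{lemma}\label{lem:spread}
There is $C_2$ such that the following holds. Let $(W,Z)$ be a frame with $|W|$ minimum, and call a waiting agent \emph{shared} if she has at least $t$ neighbors in $Z$. Then at most $\omega^{C_2}|Z|$ edges join $Z$ to shared agents.
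\end{lemma}

Choose $C\ge4$ so that $d=\omega^C$ satisfies $d\ge4d_1$ and $d\ge16\lambda^2\omega^{C_2}$ for all $\omega\ge2$. By \eqref{eq:light} and Lemma~\ref{lem:frame}, $H$ has a frame. Take a smallest one, $(W,Z)$, and let $j$ be the level of $Z$. Let $Z^*$ consist of the members of $Z$ with at most $2\omega^{C_2}$ shared neighbors. By Lemma~\ref{lem:spread}, $|Z^*|\ge|Z|/2=b^2|W|$.

By (P1), a shared agent has level at most $j+1$. By \eqref{eq:light}, her weight is then at most $4\lambda^{j+2}/d$. So the shared neighbors of any $z\in Z^*$ have total weight at most $\lambda^j/2$, and the rest of $N[\{z\}]$ has weight at least $\lambda^j/2$. An agent who is not shared lies in at most $t$ of these neighborhoods. Therefore
\[
c(S)\ge\frac{|S|\lambda^j}{2t}\quad\text{and}\quad c(J)\le|J|\lambda^{j+1}\qquad\text{for all }S,J\subseteq Z^* .
\]
It now suffices to find a move whose panels have union $J\subseteq Z^*$ and which makes reliable a set $S\subseteq Z^*$ with $|S|\ge\gamma|J|$.

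Regard each $z\in Z^*$ as an edge joining her two neighbors in $W$. This defines a multigraph $F$ on $W$ with at least $b^2|W|$ edges. For $W'\subseteq W$, call $z$ \emph{good} if one of the following holds:
\begin{itemize}
\item she currently has an even number of reliable neighbors, and both her ends are in $W'$;
\item she currently has an odd number of reliable neighbors, and exactly one of her ends is in $W'$.
\end{itemize}
Suppose $W'$ has been made reliable using panels in $Z^*$. A good agent outside these panels then has a positive even number of reliable neighbors. Since $Z$ is independent, she is adjacent to no panel member and to no other good agent. By Lemma~\ref{lem:follow}, all such agents can act next and be reliable. They will form $S$.

\smallskip\noindent\emph{Case 1: two vertices $w,w'$ are joined by at least $b$ edges of $F$.}
Let $J$ consist of $K$ of these edges. At least $2\gamma K$ others remain, and at least half of those are good for one of the choices $W'=\{w\}$ and $W'=\{w,w'\}$. Let $J$ act and then this $W'$, which is reliable by Lemma~\ref{lem:block}. We obtain $|S|\ge\gamma K$.

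\smallskip\noindent\emph{Case 2: there is no such pair.}
Keep one edge from each class of parallel edges. At least $b|W|$ edges remain, so the resulting simple graph has a subgraph $F'$ of minimum degree at least $b$. Let $h$ be the number of vertices of $F'$. Put each of them in a set $W_0$ independently with probability $1/2$. Let $W'$ consist of the members of $W_0$ that have at least $K$ neighbors in $F'$ outside $W_0$.

Fix an edge of $F'$ and condition on which of its ends lie in $W_0$. By Chebyshev's inequality, an end in $W_0$ fails to be in $W'$ with probability at most $\PP(\mathrm{Bin}(b-1,1/2)<K)\le1/10$. So the edge is good with probability at least $\frac14\cdot\frac45=\frac15$. Fix an outcome with at least $bh/10$ good edges.

For each $w\in W'$, let $J_w$ consist of $K$ edges of $F'$ from $w$ to vertices outside $W_0$. These sets are disjoint, and $w$ is the only member of $W'$ with a neighbor in $J_w$. For each $w$ in turn, let $J_w$ act and then $w$. As $W$ and $Z$ are independent, Lemma~\ref{lem:block} applies each time. The union $J$ of these panels has at most $Kh$ members, and
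\[
|S|\ge(b/10-K)h\ge\gamma Kh\ge\gamma|J| .
\]
This proves Proposition~\ref{prop:move}.\qed

\subsection{The Threshold for Degrees and Cliques}

Let $\Phi(\delta,\omega)$ be the infimum of $L^*(G)$ over all graphs with minimum degree at least $\delta$ and clique number at most $\omega$.

\begin{corollary}\label{cor:threshold}
For integer sequences $\delta_i\ge1$ and $\omega_i\ge2$, we have $\Phi(\delta_i,\omega_i)\to1$ if and only if $\log\delta_i/\log\omega_i\to\infty$.
\end{corollary}

\begin{proof}
If the ratio tends to infinity, apply Theorem~\ref{thm:main} with $\beta=0$ and any $\eps>0$. Otherwise there is $C$ with $\delta_i\le\omega_i^C$ for infinitely many $i$, and Theorem~\ref{thm:negative} applies.
\end{proof}

\begin{corollary}
Let $\mathcal H$ be a class of graphs closed under induced subgraphs. Every sequence in $\mathcal H$ with minimum degree tending to infinity achieves asymptotic truth learning if and only if $\mathcal H$ omits some complete graph.
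\end{corollary}

\begin{proof}
If $\mathcal H$ omits a complete graph, its clique numbers are bounded and Corollary~\ref{cor:threshold} applies. Otherwise it contains all complete graphs, which fail by Proposition~\ref{prop:alpha}.
\end{proof}

In a regular graph of large degree, a few large cliques do no harm. Learning can fail only if such cliques cover a constant fraction of the agents.

\begin{corollary}
Let $C=C(q,\eps/2)$, and let $G$ be $k$-regular with $k\ge2^{C+1}$. If $L^*(G)<1-\eps$, then $G$ has disjoint cliques, each with more than $(k/2)^{1/C}$ vertices, that cover at least $\eps n/22$ agents.
\end{corollary}

\begin{proof}
Put $\omega=\lfloor(k/2)^{1/C}\rfloor$, and let $X$ be the union of a maximal family of disjoint cliques of size $\omega+1$. At most $2|X|$ agents have more than $k/2$ neighbors in $X$. Order $G-X$ by Theorem~\ref{thm:main} and put $X$ last. The expected number of mistakes is at most $\eps n/2+11|X|$, and it must exceed $\eps n$.
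\end{proof}

\subsection{{\ER} Graph}

\begin{theorem}\label{thm:ER}
Let $p=p(n)\in(0,1)$. Under the majority rule, $G(n,p)$ achieves asymptotic truth learning if and only if $np\to\infty$ and $1-p=n^{-o(1)}$.
\end{theorem}

\begin{proof}
Assume both conditions. With high probability, all but $o(n)$ agents have degree at least $np/2$. If $p\le n^{-1/2}$, the expected number of copies of $K_6$ tends to zero. If $p>n^{-1/2}$, the expected number of $k$-cliques is at most $(ne^{-(1-p)(k-1)/2})^k$. The clique number is then $O(\log n/(1-p))=n^{o(1)}$ with high probability, while $np\ge\sqrt n$. In both cases, for each fixed $\eps$, Theorem~\ref{thm:main} applies with $\beta=o(1)$ with high probability.

Conversely, if $np$ is bounded along a subsequence, a constant expected fraction of the agents are isolated, and each errs with probability $\bar q$. If $1-p\le n^{-a}$ along a subsequence for some $a>0$, fix an integer $k>1+2/a$. The expected number of independent $k$-sets is at most $n^{k-ak(k-1)/2}\to0$, and Proposition~\ref{prop:alpha} rules out learning.
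\end{proof}

\section{Conclusions}

With a well chosen ordering, agents who merely count votes learn the truth on every network whose minimum degree exceeds all fixed powers of its clique number. Neither a tree-like structure nor Bayesian inference is needed.

The threshold is sharp for these two parameters, but it does not characterize individual graph families. The butterfly networks of~\cite{LCLG} learn with bounded degree, and a description of all bounded-degree families that learn remains open. Our exponent $C(q,\eps)$ is very large, and we have not shown that the ordering can be computed in polynomial time. Improving either point would bring the theorem closer to the heuristics tested in~\cite{LCLG}.

\appendix

\section{Proofs in Section~\ref{sec:challenges}}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
We first find a graph $\Gamma$ on $\omega^C$ vertices with clique number at most $\lfloor\omega/2\rfloor$ and independence number bounded in terms of $C$. Make each pair a nonedge independently with probability $\omega^{-1/2}$. For $k=\lfloor\omega/2\rfloor+1$, the expected number of $k$-cliques is at most
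\[
\omega^{Ck}\exp\Big(-\omega^{-1/2}\binom k2\Big).
\]
For $a=4C+2$, the expected number of independent $a$-sets is at most $\omega^{Ca-a(a-1)/4}=\omega^{-a/4}$. Both bounds tend to zero as $\omega\to\infty$, so $\Gamma$ exists for $\omega$ above some $\omega_0(C)$. For $\omega\le\omega_0$, take $\Gamma$ edgeless.

Join two copies of $\Gamma$ by all possible edges. The result has clique number at most $\omega$, minimum degree at least $\omega^C$, and the same independence number as $\Gamma$. Apply Proposition~\ref{prop:alpha}. Taking disjoint copies gives arbitrarily large graphs with the same optimal learning rate.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:B}

We use the following two results.

\begin{theorem}[Gir\~ao and Hunter~\cite{GH}]\label{thm:GH}
For every $k$ there is $A_k$ such that, for every $s\ge2$, any graph of average degree at least $s^{A_k}$ contains either $K_{s,s}$ as a subgraph, or an induced subgraph with no $4$-cycle and average degree at least $k$.
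\end{theorem}

\begin{theorem}[Kwan, Letzter, Sudakov and Tran~\cite{KLST}]\label{thm:KLST}
For every $r\ge3$ there is $a_r>0$ such that, for all large $k$, any $K_r$-free graph of minimum degree at least $k$ has an induced bipartite subgraph of minimum degree at least $a_r\log k/\log\log k$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Put $D=2K+1000M$. By (P2), $H$ contains no $K_{R,R}$, where $R=\omega^{2t}$. A graph with no $4$-cycle is $K_4$-free, and a graph of average degree $k$ has an induced subgraph of minimum degree at least $k/2$. So, for a suitable $C_1$, Theorems~\ref{thm:GH} and~\ref{thm:KLST} give an induced bipartite subgraph $H_0$ of the given subgraph with minimum degree at least $D$.

By (P1), fewer than $K|V(H_0)|$ edges of $H_0$ join agents whose levels differ by two or more. Each other edge lies within a pair of consecutive levels, and each vertex belongs to two such pairs. Hence some pair of consecutive levels induces a subgraph of $H_0$ with average degree at least $D/2-K=500M$. Within it, choose an induced subgraph of largest average degree $a\ge500M$. Its minimum degree is at least $a/2$.

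Let $A$ and $B$ be its sides, with $|A|\ge|B|$. It has at most $a|A|$ edges, so at least half of $A$ has degree at most $2a$. Thus there is $A'\subseteq A$ with $|A'|\ge|A|/4$, all on one level, whose degrees lie in $[a/2,2a]$.

Put each member of $B$ in $W$ independently with probability $1/a$. A member of $A'$ of degree $k$ has exactly two neighbors in $W$ with probability
\[
\binom k2a^{-2}(1-1/a)^{k-2}\ge\frac{1-2/a}{8}\,(1-1/a)^{2a}\ge\frac1{100}.
\]
Let $Z_0$ be the set of such members. Then
\[
\mathbb E\big[\,|Z_0|-M|W|\,\big]\ge|A|\Big(\frac1{400}-\frac Ma\Big)>0 .
\]
Fix an outcome with $|Z_0|>M|W|$. Then $Z_0$, and hence $W$, is nonempty. Any subset of $Z_0$ of size $M|W|$ forms a frame with $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Here $O(1)$ denotes a constant depending only on $q$ and $\eps$. Every frame has more than $|Z|$ vertices, by the minimality of $|W|$. By Lemma~\ref{lem:frame},
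\begin{equation}\label{eq:sparse}
\text{every nonempty set of at most $|Z|$ waiting agents induces average degree less than $d_1$.}
\end{equation}
Let $X$ be a set of waiting agents with $|X|\ge|Z|$, and let $e(X)$ be the number of edges it spans. Averaging \eqref{eq:sparse} over its subsets of size $|Z|$ gives
\begin{equation}\label{eq:edges}
e(X)\le\frac{d_1|X|^2}{2(|Z|-1)}\le\frac{d_1|X|^2}{|Z|}.
\end{equation}
It suffices to show that there are at most $\omega^{O(1)}|Z|$ shared agents. The lemma then follows from \eqref{eq:edges}, applied to these agents together with $Z$.

If $|W|<4d_1$, then (P2) bounds the number of shared agents by $R|Z|^t\le R(4Md_1)^t=\omega^{O(1)}$. So assume $|W|\ge4d_1$.

Let $j$ be the level of $Z$. By (P1), no shared agent has level above $j+1$, and fewer than $R|Z|$ have level below $j-1$. Fewer than $|Z|$ agents have more than $4d_1$ neighbors in $Z$, since $|Z|$ such agents together with $Z$ would violate \eqref{eq:edges}. Fix one of the levels $j-1,j,j+1$, and let $Y$ be the set of shared agents on that level with at most $4d_1$ neighbors in $Z$. Put $\tau=1/(4Md_1)$. We show that $|Y|<4|Z|/\tau^2$, which completes the count.

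Suppose not. Put each member of $Z$ in a set $W'$ independently with probability $\tau$. For $y\in Y$, fix two of her neighbors in $Z$. They are exactly her neighbors in $W'$ with probability at least $\tau^2(1-4d_1\tau)\ge\tau^2/2$. Given this event, the expected number of other members of $W'$ is at most $\tau|Z|=|W|/(4d_1)$. So, with conditional probability at least $1/2$,
\[
|W'|\le2+\frac{|W|}{2d_1}\le\frac{|W|}{d_1}.
\]
Sum over $y\in Y$. Since $\tau^2|Y|/4\ge|Z|$, there is an outcome in which $|W'|\le|W|/d_1$ and at least $|Z|$ members of $Y$ have exactly two neighbors in $W'$.

Take exactly $|Z|$ of these members. By \eqref{eq:sparse} they can be greedily colored with $d_1$ colors. Hence they include an independent set of size at least $|Z|/d_1\ge M|W'|$. A subset of it of size $M|W'|$ forms a frame with $W'$. As $|W'|<|W|$, this contradicts minimality.
\end{proof}

\end{document}
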